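# A Short Proof of the EPIC Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The EPIC distance compares two reward functions without training a policy. Its main guarantee, due to Gleave et al., is that optimizing one reward in place of the other incurs regret at most proportional to their distance. The original proof passes through a second pseudometric and five auxiliary results. We give a direct proof whose core is one application of Cauchy–Schwarz and the formula for the variance of a difference. It improves the factor $16K$ to $9\sqrt K$, where $K$ is the coverage constant. It also handles arbitrary coverage distributions, whereas the original argument needs a product distribution. Finally, we find the best possible factor in the product case for $K\ge2$, and show that the choice of reward norm matters outside that case.

## 1 Introduction

A learned reward function is useful only if the policies that optimize it do well under the true reward. Gleave et al. [3] introduced the *Equivalent-Policy Invariant Comparison* (EPIC) distance to certify this without running reinforcement learning. EPIC puts two rewards into a canonical form and measures their correlation under a *coverage distribution* $\mathcal D$ on transitions.

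Their main theorem [3, Theorem 4.9] concerns optimal policies $\pi_A^*,\pi_B^*$ for rewards $R_A,R_B$. Suppose that, at every time step, neither policy makes any transition more than $K$ times as likely as it is under $\mathcal D$. Then the returns under $R_A$ satisfy

$$
G_{R_A}(\pi_A^*)-G_{R_A}(\pi_B^*)\le \frac{16K}{1-\gamma}\,\|R_A\|_2\,D_{\mathrm{EPIC}}(R_A,R_B). \tag{1}
$$

The original proof estimates the return of each policy separately. A single return changes when the reward is shifted or shaped, and several steps of that proof are spent accounting for these changes. We work throughout with the *difference* of the two returns, on which shifts and shaping have no effect. This gives a proof that needs no auxiliary lemma (section 4), and a stronger conclusion (Table 1).

The norm in (1) needs a word of explanation, since the original statement does not specify its weights. The proof in [3] uses the $L^2(\mathcal D)$ norm and treats $\mathcal D$ as the product distribution used for canonicalization. Skalse et al. [9] use the unweighted Euclidean norm. We prove (1) in the first setting, and for **every** $\mathcal D$ in the second. The remaining combination, the $L^2(\mathcal D)$ norm with arbitrary $\mathcal D$, is false (section 5.2).

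**Table 1:** What each proof establishes. *Factor* is the quantity in the place of $16K$ in (1).

| Proof | Factor | Non-product $\mathcal D$ | Non-optimal policies |
|---|---|:-:|:-:|
| Gleave et al. [3, Theorem 4.9] | $16K$ | ✗ | ✗ |
| Skalse et al. [9, Theorem 3] | unspecified | ✗ | ✓ |
| This paper | $9\sqrt K$, or $4\sqrt K$ for product $\mathcal D$ | ✓ | ✓ |

## 2 Related work

Several papers build on EPIC. Skalse et al. [9, Theorem 3] extend the regret bound to any two policies of which $R_B$ weakly prefers the second, a hypothesis we adopt. Their statement assumes a product distribution with full support and leaves the constant unspecified, so it does not contain (1). They also point out that some results of [3] break when different distributions are used for canonicalization and for correlation. Jenner et al. [4] place EPIC in a general class of reward distances. We had access only to the abstract of that paper, so our comparison of proofs does not cover it. Wulfe et al. [10] observe that rewards on impossible transitions can distort EPIC, which is the mechanism of our first counterexample.

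The closest arguments to ours come from work on proxy rewards. Karwowski et al. [5, Theorem 1] view a difference of returns as a linear function of the reward, and relate its sign to an angle between rewards. Laidlaw et al. [6, Theorem 5.1] bound the improvement over a reference policy in terms of a Pearson correlation and a $\chi^2$ divergence. Fluri et al. [2] bound regret by the mean absolute reward error. None of these three bounds is stated for EPIC.

The individual tools we use are known. The telescoping of potential shaping is due to Ng et al. [8]. Changing measure by Cauchy–Schwarz, at the price of the square root of a coverage constant, is standard in approximate dynamic programming [1, 7]. Our estimate of the size of a canonical reward follows the idea of [3, Lemma A.12]. Our contribution is an arrangement of these tools that makes the rest of the original proof unnecessary. Every step is proved below.

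## 3 Background

We first fix notation for returns, then recall EPIC, and finally specify how the size of a reward is measured.

**Definition 3.1.** An *MDP without reward* consists of finite state and action sets $\mathcal S$ and $\mathcal A$, a discount $\gamma\in[0,1)$, an initial state distribution and a transition kernel. A *reward* is a real function of transitions $x=(s,a,s')\in\mathcal S\times\mathcal A\times\mathcal S$. Let $\mathcal D_\pi(t,\cdot)$ be the law of $(s_t,a_t,s_{t+1})$ under a policy $\pi$. The *return* of $\pi$ is

$$
G_R(\pi)=\sum_{t\ge0}\gamma^t\sum_x \mathcal D_\pi(t,x)R(x).
$$

EPIC depends on three arbitrary distributions: $\mathcal D$ on transitions, $\mathcal D_{\mathcal S}$ on states and $\mathcal D_{\mathcal A}$ on actions. Throughout, we draw

$$
(S,A,S')\sim\mathcal D,\qquad U\sim\mathcal D_{\mathcal A},\qquad X\sim\mathcal D_{\mathcal S}
$$

independently of one another. The *product case* is $\mathcal D=\mathcal D_{\mathcal S}\times\mathcal D_{\mathcal A}\times\mathcal D_{\mathcal S}$. We write $\|Y\|=\sqrt{\mathbb E[Y^2]}$ for a random variable $Y$, and $\sigma(R)$ for the standard deviation of $R(S,A,S')$.

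**Definition 3.2** (EPIC [3, Definitions 4.1, 4.4 and 4.6]). Let $m_R(s)=\mathbb E[R(s,U,X)]$. The *canonical form* of $R$ is

$$
C(R)(s,a,s')=R(s,a,s')+\gamma m_R(s')-m_R(s)-\gamma\,\mathbb E[m_R(X)]. \tag{2}
$$

If $\rho$ is the Pearson correlation of $C(R_A)$ and $C(R_B)$ under $\mathcal D$, then

$$
D_{\mathrm{EPIC}}(R_A,R_B)=\sqrt{(1-\rho)/2}.
$$

The distance is defined only when both canonical forms have positive variance, which we assume whenever it appears.

Computing $C(R)(S,A,S')$ up to its constant term involves evaluating $R$ on three random transitions. We measure $R$ on these.

**Definition 3.3.** The *size* of a reward $R$ is

$$
N(R)=\max\big\{\|R(S,A,S')\|,\ \|R(S,U,X)\|,\ \|R(S',U,X)\|\big\}.
$$

We have $N(R)\le\|R\|_2$ under both conventions from the introduction:

- **(W)** $\|R\|_2=\|R(S,A,S')\|$, in the product case. Here all three transitions have law $\mathcal D$, so equality holds.
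- **(E)** $\|R\|_2=(\sum_xR(x)^2)^{1/2}$, with arbitrary $\mathcal D,\mathcal D_{\mathcal S},\mathcal D_{\mathcal A}$. Here $N(R)\le\max_x|R(x)|\le\|R\|_2$.

## 4 Bounding regret with EPIC

Informally, the gap between the returns of two covered policies is controlled by the standard deviation of the reward. If $R_B$ prefers the second policy, subtracting a positive multiple of $R_B$ from $R_A$ can only widen the gap in favor of the first. For the right multiple, the canonical form of what remains has standard deviation proportional to the EPIC distance.

**Theorem 4.1.** *Let $\mathcal D,\mathcal D_{\mathcal S},\mathcal D_{\mathcal A}$ be arbitrary. Let $R_A,R_B$ be rewards and let $\pi_A,\pi_B$ be policies with $G_{R_B}(\pi_A)\le G_{R_B}(\pi_B)$. Suppose $\mathcal D_\pi(t,x)\le K\mathcal D(x)$ for all $t$, all $x$ and both $\pi\in\{\pi_A,\pi_B\}$. Then*

$$
G_{R_A}(\pi_A)-G_{R_A}(\pi_B)\le\frac{9\sqrt K}{1-\gamma}\,N(R_A)\,D_{\mathrm{EPIC}}(R_A,R_B).
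$$

*Proof.* Let $\Delta(R)=G_R(\pi_A)-G_R(\pi_B)$, which is linear in $R$. We have $\Delta(C(R))=\Delta(R)$. Indeed, along any trajectory the discounted sum of $\gamma m_R(s_{t+1})-m_R(s_t)$ telescopes to $-m_R(s_0)$, so (2) changes every policy's return by the same amount.

Let $\delta_t=\mathcal D_{\pi_A}(t,\cdot)-\mathcal D_{\pi_B}(t,\cdot)$. This is a difference of two probability vectors lying between $0$ and $K\mathcal D$, so $\sum_x\delta_t=0$, $\sum_x|\delta_t|\le2$ and $|\delta_t|\le K\mathcal D$. For any reward $F$ with mean $\bar F$ under $\mathcal D$, Cauchy–Schwarz gives

$$
\sum_x\delta_tF=\sum_x\delta_t\,(F-\bar F)\le\Big(\sum_x|\delta_t|\Big)^{1/2}\Big(\sum_x|\delta_t|\,(F-\bar F)^2\Big)^{1/2}\le\sqrt{2K}\,\sigma(F). \tag{3}
$$

Write $\sigma_A=\sigma(C(R_A))$ and $\sigma_B=\sigma(C(R_B))$, and take $F=C(R_A)-\frac{\sigma_A}{\sigma_B}C(R_B)$. Its two terms each have variance $\sigma_A^2$ and have correlation $\rho$. Hence $\sigma(F)^2=2\sigma_A^2(1-\rho)$, that is, $\sigma(F)=2\sigma_AD_{\mathrm{EPIC}}(R_A,R_B)$. Since $\Delta(R_B)\le0$, inequality (3) yields

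$$
\Delta(R_A)\le\Delta(F)=\sum_{t\ge0}\gamma^t\sum_x\delta_tF\le\frac{\sqrt{8K}}{1-\gamma}\,\sigma_A\,D_{\mathrm{EPIC}}(R_A,R_B). \tag{4}
$$

Finally, the constant in (2) does not affect $\sigma_A$, and $m_{R_A}(s)^2\le\mathbb E[R_A(s,U,X)^2]$ for each $s$. By the triangle inequality,

$$
\sigma_A\le\|R_A(S,A,S')\|+\gamma\|m_{R_A}(S')\|+\|m_{R_A}(S)\|\le3N(R_A). \tag{5}
$$

Substituting into (4) and using $3\sqrt8<9$ completes the proof. ∎

**Corollary 4.2** (Theorem 4.9 of [3]). *Let $\pi_A^*,\pi_B^*$ be optimal for $R_A,R_B$ and satisfy the coverage condition of Theorem 4.1. Then (1) holds under either convention (W) or (E).*

*Proof.* Optimality gives $G_{R_B}(\pi_A^*)\le G_{R_B}(\pi_B^*)$, so Theorem 4.1 applies, and $N(R_A)\le\|R_A\|_2$. Summing the coverage condition over $x$ gives $K\ge1$, so $9\sqrt K\le16K$. ∎

Four parts of the original argument are no longer needed.

- **Centering.** The original proof shows that canonical rewards have mean zero [3, Lemma A.8], which relies on the product case. In (3) the mean is irrelevant, because $\delta_t$ sums to zero.
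- **The second pseudometric.** The original proof defines a distance between standardized rewards and identifies it with EPIC [3, Definitions A.4–A.6, Theorem A.9]. It later converts the regret back to the original scale. We compute one variance and never rescale $R_A$.
- **The comparison of optimal values.** The original proof bounds $G_{R_A}(\pi_A^*)-G_{R_B}(\pi_B^*)$ from both sides, using the optimality of both policies [3, Lemma A.11]. We use only the sign of $\Delta(R_B)$.
- **The passage through $L^1$.** The original proof changes measure in $L^1$ and then moves to $L^2$ [3, Lemmas A.10 and A.11]. Inequality (3) reaches the standard deviation directly, which is also why $K$ becomes $\sqrt K$.

## 5 Testing the bound on hand-designed rewards

The proof of the main theorem is now complete. In this section we use small examples to check how much it loses, and whether the statement could be made more general.

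### 5.1 The best constant

In the product case, orthogonality improves the factor $3$ in (5) to $\sqrt{1+\gamma^2}$. After this one change, the argument gives the optimal constant.

**Proposition 5.1.** *Under the hypotheses of Theorem 4.1 and convention (W),*

$$
G_{R_A}(\pi_A)-G_{R_A}(\pi_B)\le\frac{\sqrt{8K(1+\gamma^2)}}{1-\gamma}\,\|R_A\|_2\,D_{\mathrm{EPIC}}(R_A,R_B).
$$

*For every $\gamma\in[0,1)$ and $K\ge2$, no smaller factor is valid, even for optimal policies.*

*Proof.* See section A.1.

In the setting of the original proof, $16K$ can therefore be replaced by its square root $4\sqrt K$.

### 5.2 Sensitivity to the choice of norm

One might hope to keep $\mathcal D$ arbitrary while weighting the norm by $\mathcal D$ alone, or by the product distribution alone. Neither choice works, whatever the constant.

**Proposition 5.2.** *Fix $\gamma\in[0,1)$, and let $\|\cdot\|_2$ denote either*

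1. *the $L^2(\mathcal D)$ norm, or*
2. *the $L^2(\mathcal D_{\mathcal S}\times\mathcal D_{\mathcal A}\times\mathcal D_{\mathcal S})$ norm.*

*There are examples with non-product $\mathcal D$ and $K=2$ in which the left side of (1) is at least $1/(1-\gamma)$, while $\|R_A\|_2\,D_{\mathrm{EPIC}}(R_A,R_B)$ is arbitrarily small. In the first case, $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal A}$ can be taken to be the marginals of $\mathcal D$.*

*Proof.* See section A.2.

In the first example the two rewards are opposite on every possible transition, but share a large term on impossible ones. Canonicalization carries this term onto the support of $\mathcal D$, where it dominates the correlation. The size $N(R_A)$ detects the term, while the $L^2(\mathcal D)$ norm does not.

## 6 Conclusion

The EPIC regret bound follows from applying Cauchy–Schwarz to a difference of returns (Theorem 4.1). The argument covers arbitrary coverage distributions, and with one refinement it gives the optimal constant in the product case for $K\ge2$ (Proposition 5.1). When EPIC is computed from rollouts, so that $\mathcal D$ is generally not a product, we suggest reporting $\sigma(C(R_A))$ alongside the distance. It is already computed as part of the correlation, and by (4) it supplies the scale needed to turn the distance into a regret bound.

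## A Supplementary material

### A.1 Proof of Proposition 5.1

**Upper bound.** Write $Y=R_A(S,A,S')$ and $m=m_{R_A}$. In the product case $m(S)=\mathbb E[Y\mid S]$, so $\|Y-m(S)\|^2+\|m(S)\|^2=\|Y\|^2$. Also $\|m(S')\|=\|m(S)\|$. The triangle inequality and Cauchy–Schwarz in $\mathbb R^2$ give

$$
\sigma_A\le\|Y-m(S)\|+\gamma\|m(S)\|\le\sqrt{1+\gamma^2}\,\|Y\|.
$$

Substituting into (4) proves the bound.

**Optimality.** Take $\mathcal S=\{-1,1\}$ and $\mathcal A=\{-1,0,1\}$. The initial state is uniform, and each next state is uniform regardless of the current state and action. Let $\mathcal D_{\mathcal S}$ be uniform, let $\mathcal D_{\mathcal A}(\pm1)=1/K$ and $\mathcal D_{\mathcal A}(0)=1-2/K$, and let $\mathcal D$ be the product. For $\varepsilon>0$ set

$$
R_A(s,a,s')=\gamma s+s'+\varepsilon a,\qquad R_B(s,a,s')=\gamma s+s'.
$$

The policy $\pi_A^*$ that always plays $1$ is optimal for $R_A$. Every policy is optimal for $R_B$, so let $\pi_B^*$ always play $-1$. At each time, each policy puts mass $1/4$ on each of four transitions of $\mathcal D$-mass $1/(4K)$, so the coverage condition holds. The regret is $\Delta(R_A)=2\varepsilon/(1-\gamma)$.

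Both rewards have $m_R(s)=\gamma s$, so

$$
C(R_A)=(1+\gamma^2)s'+\varepsilon a,\qquad C(R_B)=(1+\gamma^2)s'.
$$

The variables $S'$ and $A$ are independent, with variances $1$ and $2/K$. Thus $\rho=\cos\theta$, where $\theta\in(0,\pi/2)$ satisfies $\tan\theta=\varepsilon\sqrt{2/K}/(1+\gamma^2)$. As $\varepsilon\to0$,

$$
D_{\mathrm{EPIC}}(R_A,R_B)=\sin\frac\theta2\sim\frac{\varepsilon}{\sqrt{2K}\,(1+\gamma^2)},\qquad \|R_A\|_2\to\sqrt{1+\gamma^2}.
$$

Therefore

$$
\frac{(1-\gamma)\,\Delta(R_A)}{\|R_A\|_2\,D_{\mathrm{EPIC}}(R_A,R_B)}\longrightarrow\sqrt{8K(1+\gamma^2)}.\qquad∎
$$

### A.2 Proof of Proposition 5.2

**Weighting by $\mathcal D$.** Take $\mathcal S=\mathcal A=\{-1,1\}$. The initial state is uniform and the state never changes. Let $\mathcal D$ be uniform on the four transitions $(s,a,s)$. Its marginals $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal A}$ are uniform. For $b>0$ set

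$$
R_A(s,a,s')=a+\frac{b\,(s-s')}{1-\gamma},\qquad R_B(s,a,s')=-a+\frac{b\,(s-s')}{1-\gamma}.
$$

The optimal policies always play $1$ and $-1$ respectively. The coverage condition holds with $K=2$, the regret is $2/(1-\gamma)$, and $R_A$ has $L^2(\mathcal D)$ norm $1$.

Both rewards have $m_R(s)=bs/(1-\gamma)$, so $C(R_A)=a-bs'$ and $C(R_B)=-a-bs'$. Under $\mathcal D$, the variables $A$ and $S'$ are independent uniform signs. Hence $\rho=(b^2-1)/(b^2+1)$ and

$$
D_{\mathrm{EPIC}}(R_A,R_B)=(1+b^2)^{-1/2}\longrightarrow0\quad\text{as }b\to\infty.
$$

**Weighting by the product.** Take one state and actions $1,\dots,n$, with $n\ge3$. Let $\mathcal D_{\mathcal A}$ be uniform on all actions, and let $\mathcal D$ be uniform on actions $1$ and $2$. Let $R_A$ and $R_B$ be the indicators of actions $1$ and $2$ respectively. The optimal policies always play these actions, so the coverage condition holds with $K=2$ and the regret is $1/(1-\gamma)$.

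With one state, canonicalization only adds a constant, so $\rho=-1$ and $D_{\mathrm{EPIC}}(R_A,R_B)=1$. The product-weighted norm of $R_A$ is $n^{-1/2}$, which tends to $0$ as $n\to\infty$. ∎
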